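# Near-Optimal Offline and Better-than-Half Online Algorithms for Routing with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit switch sends data along one matching at a time and is idle for $\delta$ time units whenever the matching changes. The *circuit switch scheduling* problem asks for the schedule that sends the most data in a window of length $W$. Schwartz, Singh and Yazdanbod gave a $(1-1/e-\epsilon)$-approximation for the offline version. For the online version, with additive extra time, they gave a polynomial time algorithm with competitive ratio about $0.387$.

For the offline version we give a randomized polynomial time $\big(1-O((\delta/W)^{1/6})\big)$-approximation, so the ratio tends to $1$ as $\delta/W\to0$. We also show that the problem is APX-hard when $W=4\delta$. For the online version and any constant $\epsilon>0$, we give a randomized polynomial time algorithm that is $(0.5828-\epsilon)$-competitive against an oblivious adversary and uses $O(\delta/\epsilon^6)$ extra time. The previous guarantee was below $1/2$ even with unlimited computation.

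## 1 Introduction

Optical and wireless circuit switches offer data centers very high bandwidth, but they are slow to reconfigure. A scheduler that changes the matching often loses much of its window to delays. A scheduler that changes it rarely keeps ports connected after their data has run out.

Bojja Venkatakrishnan, Alizadeh and Viswanath [2] formalized this tradeoff. The input consists of demands between senders and receivers, a delay $\delta$ and a window $W$. Using a matching for $\alpha$ time units costs $\alpha+\delta$ time and sends up to $\alpha$ units of data on each of its edges. The goal is to send as much data as possible.

The objective is monotone and submodular, and the known guarantees [2, 12] are those typical of submodular maximization. We improve them using a property specific to switches. By König's edge coloring theorem, a choice of many matchings *of the same duration* is just a choice of a multigraph of bounded degree. The edges can therefore decide independently what service to request, provided that the expected load of each port is under control.

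### 1.1 Our Results and Contributions

Schwartz, Singh and Yazdanbod [12] gave a $(1-1/e-\epsilon)$-approximation for the offline problem. Their guarantee stays below $1-1/e$ however small the delay is. Ours tends to $1$. All guarantees for randomized algorithms are in expectation.

**Theorem 1.** *There is a randomized polynomial time $\big(1-O((\delta/W)^{1/6})\big)$-approximation for the offline circuit switch scheduling problem.*

Theorem 1 is informative only when $W/\delta$ is large, but it has two consequences for arbitrary instances.

**Corollary 2.** *The following can be achieved in randomized polynomial time on every offline instance.*

1. *For any constant $\epsilon>0$, a schedule of length $W+O(\delta/\epsilon^6)$ that sends $1-\epsilon$ times the optimum for window $W$.*
2. *A $(1-1/e+c_0)$-approximation with no extra time, where $c_0>0$ is an absolute constant.*

Our constant $c_0$ is very small. Some restriction on $W/\delta$, or some extra time, is necessary for a ratio close to $1$.

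**Theorem 3.** *The offline problem is APX-hard, even when $W=4\delta$.*

In the online problem demands arrive over time, and no constant ratio is possible without extra time [12]. With $O(\delta/\epsilon)$ extra time, the reduction of [12] turns an offline ratio $\beta$ into a competitive ratio $\beta/(1+\beta)-\epsilon$. This gives $\frac{e-1}{2e-1}-\epsilon\approx0.387$ in polynomial time, and $1/2-\epsilon$ with an exact offline solver. We go beyond $1/2$ in polynomial time.

**Theorem 4.** *Let $\gamma=0.5828\ldots$ be the positive solution of $\gamma=1-e^{-3\gamma/2}$. For any constant $\epsilon>0$, the online problem (in discrete time, with integral demands and $\delta\ge1$) has a randomized polynomial time algorithm that is $(\gamma-\epsilon)$-competitive against an oblivious adversary. It uses a window of $W+O(\delta/\epsilon^6)$, while the optimum uses $W$.*

In particular, ratio $0.58$ requires only $O(\delta)$ extra time. The dependence on $\epsilon$ is worse than in [12]. With $O(\delta/\epsilon)$ extra time, we show that ratio $1/2-\epsilon$ is achievable deterministically in polynomial time (Theorem 5). Appendix B shows that no algorithm with extra time independent of $W$ has ratio above $5/6$.

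The algorithm of Theorem 4 simulates several possible service histories for every queue and follows a random one. Data that is served in many histories gets a low price. The difficulty is that a configuration serves a whole interval of a queue, and none of our histories need be aligned with the intervals served by the optimum. Our main technical step, Lemma 4, shows that we can still account for the *squared* prices of the data that the optimum serves.

### 1.2 Related Work

The greedy algorithm was analyzed in [2] for small demands. To our knowledge, the bounds of [12] are the best published ones for both versions of the problem. Other work concerns sparse Birkhoff decompositions [15] and the time needed to send all of the demand [14]. Quantizing durations and then coloring edges is a standard tool for the latter objective; see Towles and Dally [14]. Our rounding step is an instance of randomized rounding with alterations [11, 13]. Our hardness proof restricts the colors available at a vertex, as in the timetable problem of Even, Itai and Shamir [5].

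Prices that fall with the level of service come from online $b$-matching and AdWords [3, 8, 9]. Keeping a separate level for each point of an interval is an idea used by Devanur et al. [4] and Fahrbach et al. [6] for weighted allocation. Huang, Zhang and Zhang [7] use it for AdWords with large bids, and their accounting is the closest to ours. For AdWords with large bids, the ratio $1-1/e$ was recently shown to be unattainable [10]. These results do not apply directly here, since our queues grow over time and each decision selects a duration and an entire matching.

## 2 Preliminaries

Let $A$ be the senders, $B$ the receivers, and $n=\max(|A|,|B|)$. A *configuration* $(M,\alpha)$ consists of a matching $M$ between $A$ and $B$ and a duration $\alpha>0$. A *schedule* is a sequence of configurations $(M_j,\alpha_j)$, and its *length* is $\sum_j(\alpha_j+\delta)$.

In the offline problem we are given demands $D_e\ge0$ and $\delta>0$. We maximize
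$$\sum_e\min\Big(D_e,\sum_{j:\,e\in M_j}\alpha_j\Big)$$
over schedules of length at most $W$.

For the online problem we use the discrete model of [12]. Here $\delta\ge1$, $W$ and all durations are integers, and an integral demand matrix arrives at the start of each step $1,\dots,W$. A configuration takes $\delta$ idle steps followed by $\alpha$ sending steps. In a sending step, each edge of the matching can send one unit that has already arrived. The arrivals are fixed in advance but unknown to the algorithm. We may assume $\delta<W$. In both models, $\mathrm{OPT}$ is the largest amount that can be sent by time $W$ with full knowledge of the input.

Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer. Let $g=\epsilon\delta$ offline and $g=\lceil\epsilon\delta\rceil$ online. Define
$$J=\Big\lceil\frac{2\delta}{\epsilon g}\Big\rceil,\qquad \mathcal T=\{g,2g,\dots,Jg\},\qquad \Lambda=\frac{3\delta}{\epsilon^2}.$$
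Then $J\le2/\epsilon^2$ and $2\delta/\epsilon\le Jg\le3\delta/\epsilon$. Moreover,
$$\sum_{\tau\in\mathcal T}\frac{\tau+\delta}{\tau}\le J+\frac{1+\ln J}{\epsilon}\le\frac3{\epsilon^2}.\tag{1}$$

**Definition 1.** Order the data of each edge by arrival (arbitrarily in the offline problem), and ignore everything after the first $W$ units. Cut what remains into consecutive *chunks* of size $\Lambda$, the last of which may be smaller. A chunk is *at* a vertex $v$ if its edge is incident to $v$.

The next lemma shows that little is lost by using only durations in $\mathcal T$ and treating the chunks separately.

**Lemma 1.** *In either model there are configurations $(M_j,\tau_j)$ with $\tau_j\in\mathcal T$, and disjoint intervals $I_1,I_2,\dots\subseteq[0,W]$ in increasing order, with the following properties. Each $e\in M_j$ is assigned one chunk $c(j,e)$ of $e$ and an amount $a_{j,e}\le\tau_j$, and:*

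* *(a) $|I_j|\le3\delta/\epsilon$ and $\tau_j+\delta\le(1+2\epsilon)|I_j|$.*
* *(b) The total amount assigned to a chunk by the first $j$ configurations is at most the amount of that chunk that has arrived by the end of $I_j$.*
* *(c) $\sum_{j,e}a_{j,e}\ge(1-\epsilon)\mathrm{OPT}$.*

*Proof.* Take an optimal schedule that sends the data of each edge in order. Cut every sending period longer than $2\delta/\epsilon$ into parts with lengths in $[\delta/\epsilon,2\delta/\epsilon]$, using integer lengths online. Every other sending period forms a single part. Let $I_j$ be the time occupied by the $j$th part, including the preceding delay if it is the first part of its configuration.

Round the sending time of the part up to $\tau_j\in\mathcal T$. This adds at most $\epsilon\delta$; online, it adds at most $g-1$. For an uncut period we get $\tau_j+\delta\le(1+\epsilon)|I_j|$. For a part of a cut period we get $\tau_j+\delta\le|I_j|+2\delta\le(1+2\epsilon)|I_j|$. Also $|I_j|\le 2\delta/\epsilon+\delta$, so (a) holds.

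Let $M_j$ consist of the edges that send data from exactly one chunk during part $j$. Let $c(j,e)$ be that chunk and $a_{j,e}$ the amount sent. Then (b) holds. An edge that sends $L$ units in total crosses at most $L/\Lambda$ chunk boundaries. Each crossing causes us to omit at most $2\delta/\epsilon\le\epsilon\Lambda$ units, which gives (c). ∎

## 3 Offline Circuit Switch Scheduling Problem

This section proves Theorem 1. Section 3.1 turns independent random requests into a schedule, and it will be used again online. Section 3.2 obtains the requests from a linear program.

### 3.1 Rounding Independent Requests

A *request* of a chunk is a duration $\tau\in\mathcal T$. A schedule *grants* the request by including the chunk's edge in a configuration of duration $\tau$. Each occurrence of an edge grants at most one request.

**Lemma 2.** *Let $P\ge36\delta/\epsilon^6$. Suppose that the chunks draw lists of requests independently, and that chunk $c$ makes $X_{c,\tau}\le\lceil\Lambda/\tau\rceil$ requests of duration $\tau$. Suppose also that we know numbers $m_\tau$ with*
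$$\sum_{c\text{ at }v}\mathbb E[X_{c,\tau}]\le m_\tau\quad\text{for all }v,\tau,\qquad\qquad\sum_{\tau\in\mathcal T} m_\tau(\tau+\delta)\le P.$$
*Then we can compute a random schedule of length at most $P$ such that, conditioned on the list of any one chunk, each request on that list is granted with probability at least $1-3\epsilon$. The running time is polynomial in $n$, $P/\delta$ and the number of chunks.*

*Proof.* Treat each $\tau$ separately. Put
$$U=\lceil\Lambda/\tau\rceil\le2\Lambda/\tau,\qquad k_\tau=\lceil m_\tau\rceil+U+U/\epsilon.$$
View the requests of duration $\tau$ as the edges of a bipartite multigraph. Each vertex of degree $Z>k_\tau$ marks a uniformly random set of $Z-k_\tau$ of its requests. Delete all marked requests. By König's theorem, the remaining ones can be split in polynomial time into $k_\tau$ matchings. Schedule a uniformly random set of $\lfloor(1-\epsilon)k_\tau\rfloor$ of these matchings, each with duration $\tau$.

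We have $k_\tau\le m_\tau+2U/\epsilon$. By (1),
$$\sum_\tau k_\tau(\tau+\delta)\le P+\frac{4\Lambda}{\epsilon}\cdot\frac3{\epsilon^2}=P+\frac{36\delta}{\epsilon^5}\le(1+\epsilon)P.$$
The schedule therefore has length at most $(1-\epsilon)(1+\epsilon)P\le P$.

Now condition on the list of a chunk $c$, and let $v$ be an endpoint of its edge. Let $Y$ count the requests of duration $\tau$ made by the other chunks at $v$. By independence, $\mathbb E[Y]\le m_\tau$ and $\mathrm{Var}(Y)\le Um_\tau$. Write $x^+=\max(x,0)$, and note that $(x-t)^+\le x^2/(4t)$ for $t>0$. The probability that $v$ marks a given request of $c$ is at most
$$\frac{\mathbb E[(Y+U-k_\tau)^+]}{k_\tau}\le\frac{\mathbb E[(Y-\mathbb E[Y]-U/\epsilon)^+]}{k_\tau}\le\frac{\epsilon\,\mathrm{Var}(Y)}{4Uk_\tau}\le\frac\epsilon4.$$
Since $k_\tau\ge1/\epsilon$, each matching is scheduled with probability at least $1-2\epsilon$. The request is thus granted with probability at least $(1-\epsilon/2)(1-2\epsilon)\ge1-3\epsilon$. ∎

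### 3.2 Linear Programming Approach

Let $h_c$ be the size of chunk $c$. We describe the service of $c$ as a walk that starts at $0$, takes steps with lengths in $\mathcal T$, and stops at the latest when it reaches or passes $h_c$. For $s\in\{0,g,2g,\dots\}\cap[0,h_c)$, the variable $x_{c,s,\tau}$ is the probability of a step from $s$ to $s+\tau$. Variables with $s<0$ are read as zero.

$$\begin{aligned}
(\mathcal P)\qquad\max\ &\sum_{c,s,\tau}\min(\tau,h_c-s)\,x_{c,s,\tau}\\
\text{s.t. }\ &\sum_\tau x_{c,s,\tau}\le\mathbf 1[s=0]+\sum_\tau x_{c,s-\tau,\tau}&&\forall c,s\\
&\sum_{c\text{ at }v}\ \sum_sx_{c,s,\tau}\le m_\tau&&\forall v,\tau\\
&\sum_\tau m_\tau(\tau+\delta)\le W,\qquad x,m\ge0.
\end{aligned}$$

**Lemma 3.** *The value of $(\mathcal P)$ is at least $(1-3\epsilon)\mathrm{OPT}$.*

*Proof.* Take the configurations of Lemma 1, and let $m_\tau$ count those of duration $\tau$. For each chunk, walk along the durations of the configurations assigned to it, stopping on reaching or passing $h_c$. Let $x$ be the indicator of the steps taken. By (b), the walk earns at least the amount assigned to the chunk. By (a), dividing all variables by $1+2\epsilon$ gives a feasible solution. By (c), its value is at least $\frac{1-\epsilon}{1+2\epsilon}\mathrm{OPT}$. ∎

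*Proof of Theorem 1.* Set $1/\epsilon=\lfloor(W/(36\delta))^{1/6}\rfloor$. If this is less than $10$, the claim is vacuous for a suitable constant in the $O(\cdot)$. Otherwise we show how to send $(1-6\epsilon)\mathrm{OPT}$ in expectation.

Suppose first that $W\ge n^2\delta/\epsilon$. Find a matrix $0\le z\le D$ with the largest total among those whose row and column sums are at most $(1-\epsilon)W$. Scaling the amounts sent by the optimum shows that this total is at least $(1-\epsilon)\mathrm{OPT}$. Pad $z$ to an $n\times n$ matrix whose row and column sums all equal $(1-\epsilon)W$. Its Birkhoff–von Neumann decomposition uses at most $n^2$ matchings, whose delays total at most $\epsilon W$. This schedule is feasible and sends all of $z$.

Now suppose that $W<n^2\delta/\epsilon$. Since $W\ge36\delta/\epsilon^6$, both $1/\epsilon$ and $W/\delta$ are polynomial in $n$. So is the size of $(\mathcal P)$, and we solve it.

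Each chunk independently samples a walk from $0$. At a position $s<h_c$, let $r$ be the right side of the first constraint. The walk takes a step of length $\tau$ with probability $x_{c,s,\tau}/r$, and stops with the remaining probability. By induction on $s$, it visits $s$ with probability $r$ and takes this step with probability $x_{c,s,\tau}$.

Each step is a request, and a walk has at most $\lceil\Lambda/\tau\rceil$ steps of length $\tau$. Apply Lemma 2 with $P=W$. A granted step from $s$ sends the interval $[s,\min(s+\tau,h_c))$ of its chunk, and these intervals are disjoint. By Lemma 3, the expected amount sent is at least $(1-3\epsilon)^2\mathrm{OPT}$. ∎

The proofs of Corollary 2 and Theorem 3 are in Appendix A.

## 4 Online Circuit Switch Scheduling Problem

Following [12], we divide time into blocks. At the end of each block we compute a schedule, and we run it during the next block. We first analyze the greedy choice of this schedule, and then add prices and randomization to prove Theorem 4.

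### 4.1 Deterministic Greedy Algorithm

Fix an integer $k\ge2$ and use blocks of length $k\delta$. At the end of a block, repeatedly choose a configuration $(M,\alpha)$ with $\alpha\in\{1,\dots,k\delta\}$ that maximizes the *density*: the amount of remaining data it sends, divided by $\alpha+\delta$. This takes one maximum weight matching for each $\alpha$. Stop when the length reaches $k\delta$, and shorten or drop the last configuration so that the schedule fits. This is the framework of [12] with the greedy rule of [2]. Only the analysis is new.

**Theorem 5.** *This algorithm is $\frac{k-1}{2k}$-competitive and finishes by time $W+2k\delta$.*

*Proof.* Let $\rho_r$ be the density of the last configuration chosen at the end of block $r$, before it is shortened. Densities do not increase during one computation, and shortening a configuration does not reduce the amount it sends per sending step. Hence the resulting schedule sends at least $\rho_r(k-1)\delta$.

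Let both the algorithm and the optimum send data in order of arrival. Consider the data that the optimum sends in block $r$ and the algorithm never sends. It was available when the last configuration was chosen, so a configuration of duration $\alpha\le k\delta$ sends at most $\rho_r(\alpha+\delta)$ of it. The optimum restricted to the block is a schedule of length at most $(k+1)\delta$. There is therefore at most $\rho_r(k+1)\delta$ such data. If the algorithm sends $V$ in total, summing over blocks gives $\mathrm{OPT}\le V+\frac{k+1}{k-1}V$. ∎

### 4.2 Randomized Algorithm with Prices

**Prices.** For $y\in[0,1]$ let
$$q(y)=\int_y^1\frac{2\gamma t}{1-\gamma t}\,dt.$$
Since $-\ln(1-\gamma)=3\gamma/2$, we have $q(0)=\frac2\gamma(-\ln(1-\gamma)-\gamma)=1$. The inverse $\varphi=q^{-1}$ therefore decreases from $\varphi(0)=1$ to $\varphi(1)=0$. Substituting $u=q(t)$ gives $\int_0^x(1-\gamma\varphi(u))\,du=\gamma(1-\varphi(x)^2)$, that is,
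$$\int_0^x\varphi(u)\,du+1-\varphi(x)^2=\frac x\gamma.\tag{2}$$

Let $N=1/\epsilon$. Fix rational constants $1=y_0\ge y_1\ge\dots\ge y_N=0$ with $\varphi(i/N)\le y_i\le(1+\epsilon)\varphi(i/N)$. For $x=\ell/N$, the sum $\frac1N\sum_{i<\ell}\varphi(i/N)$ exceeds $\int_0^x\varphi$ by at most $\epsilon(1-\varphi(x))\le\epsilon(1-\varphi(x)^2)$. Hence (2) gives
$$\frac1N\sum_{i<\ell}y_i+1-y_\ell^2\le\frac{1+2\epsilon}{\gamma}\cdot\frac\ell N\qquad(\ell=0,\dots,N).\tag{3}$$

**Pointers and bids.** For each chunk $c$ we store the amount $h_c$ that had arrived by the end of the latest block. We also store $N$ *pointers* $s_{c,1},\dots,s_{c,N}\in[0,h_c]$, initially zero. Pointer $i$ represents a history in which the first $s_{c,i}$ units of the chunk have been served. The *level* and the *price* of a position $p\ge0$ are
$$\ell_c(p)=|\{i:s_{c,i}>p\}|,\qquad \pi_c(p)=y_{\ell_c(p)}.$$
The *bid* of $c$ for a duration $a$ is
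$$b_c(a)=\max_i\int_{s_{c,i}}^{\min(s_{c,i}+a,\;h_c)}\pi_c(p)\,dp.$$

**Algorithm 1.** Use blocks of length $P=36\delta/\epsilon^6$. Each chunk $c$ draws, once and independently, a uniform index $i(c)\in\{1,\dots,N\}$. At the end of block $r=1,\dots,\lceil W/P\rceil$, do the following.

1. Update all $h_c$, and set $m_\tau=0$ for all $\tau\in\mathcal T$.
2. While $\sum_\tau m_\tau(\tau+\delta)\le(1-\epsilon)P$, perform a *round*:
   * Choose $\tau\in\mathcal T$ and a matching $M$ that maximize the density
   $$\frac1{\tau+\delta}\sum_{e\in M}\ \max_{c\text{ of }e}b_c(\tau),$$
   using only edges that have a positive bid. The matching may be empty.
   * For each $e\in M$, take a chunk $c$ and a pointer $i$ that attain its bid. Advance $s_{c,i}$ to $\min(s_{c,i}+\tau,h_c)$. If $i=i(c)$, chunk $c$ makes a request of duration $\tau$ for the data just passed.
   * Increase $m_\tau$ by $1/N$.
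3. Apply Lemma 2 to this block's requests, and run the resulting schedule in block $r+1$. Data whose request is not granted is abandoned.

Ties are broken by a fixed rule, so all pointer movements are determined by the input alone. Each block has $O(\epsilon^{-7})$ rounds, and a round takes $|\mathcal T|$ maximum weight matchings. The algorithm runs in polynomial time and finishes by time $W+2P$.

**Analysis of one chunk.** For a function $\pi:[0,\infty)\to[0,1]$ and $L\ge0$, define
$$H(\pi,L)=\sup_{0\le z\le L}\Big\{\int_0^z\pi^2+(L-z)\,\pi(z)\Big\}.$$
We have $H(\pi,0)=0$ and $H(\pi,L)\ge\int_0^L\pi^2$. Lowering $\pi$ pointwise cannot increase $H$.

**Lemma 4.** *At any moment, for any chunk $c$ and any $L\ge0$ and $a>0$ with $L+a\le h_c$,*
$$H(\pi_c,L+a)\le H(\pi_c,L)+b_c(a).$$

*Proof.* Write $\pi=\pi_c$ and $b=b_c(a)$. The function $\pi$ is nondecreasing and right-continuous. It changes only at pointers, and it is zero to the left of all pointers. Fix $z\in[0,L+a]$ and put
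$$F=\int_0^z\pi^2+(L+a-z)\,\pi(z).$$
We must show that $F\le H(\pi,L)+b$.

Let $s'$ be the first pointer in $(L,L+a)$, or $s'=L+a$ if there is none. Put $R=\int_{s'}^{L+a}\pi$. Advancing a pointer at $s'$ by $a$ covers $[s',L+a)$, so
$$b\ge R.\tag{4}$$
If there is no pointer in $[0,L]$, then $\pi=0$ on $[0,s')$. In that case $F\le\int_0^{L+a}\pi=R\le b$, and we are done.

Otherwise let $s$ be the last pointer in $[0,L]$, and let $\theta$ be the constant value of $\pi$ on $[s,s')$. Advancing this pointer shows that $b\ge\int_s^{s+a}\pi\ge\theta a$. Since $\pi\le1$, it also shows that
$$b\ge\int_s^{L+a}\pi-(L-s)=R+\Delta,\qquad\text{where }\Delta=\theta(s'-s)-(L-s).\tag{5}$$

There are three cases.

* If $z\le L$, then $F\le H(\pi,L)+a\pi(z)\le H(\pi,L)+\theta a$.
* If $L<z<s'$, then $F\le\int_0^L\pi^2+\theta a\le H(\pi,L)+\theta a$.
* If $z\ge s'$, then $F\le\int_0^s\pi^2+\theta^2(s'-s)+R$. Taking $z=s$ in the definition of $H$ gives $H(\pi,L)\ge\int_0^s\pi^2+\theta(L-s)$. By (4) and (5),
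$$F-H(\pi,L)\le R+\theta\Delta=(1-\theta)R+\theta(R+\Delta)\le b.$$

In each case $F\le H(\pi,L)+b$. ∎

**Comparison with the optimum.** Let $\ell_c^*$ and $\pi_c^*$ be the final levels and prices. Say that a round *pays* $1/N$ times the sum of the bids that it selects. A pointer that passes a position of level $i$ raises that level by one and pays $y_i/N$ per unit of length. The total payment is therefore
$$\Pi=\sum_c\int_0^\Lambda\frac1N\sum_{i<\ell^*_c(p)}y_i\,dp.\tag{6}$$
Let $L_c$ be the total amount assigned to chunk $c$ in Lemma 1.

**Lemma 5.** $\displaystyle\sum_c\int_0^{L_c}(\pi_c^*)^2\le(1+5\epsilon)\,\Pi$.

*Proof.* Let $\rho_r$ be the smallest density of a round performed at the end of block $r$. Call the state just before that round *snapshot $r$*. A round pays its density times $(\tau+\delta)/N$. By the stopping rule, the rounds of block $r$ pay at least $(1-\epsilon)P\rho_r$ in total.

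Consider a configuration $(M_j,\tau_j)$ of Lemma 1 whose interval ends in $((r-1)P,rP]$. For $e\in M_j$, let $\beta_{j,e}$ be the bid of $c(j,e)$ for $\tau_j$ in snapshot $r$. The greedy choice gives $\sum_{e\in M_j}\beta_{j,e}\le\rho_r(\tau_j+\delta)$. The intervals that end in this block have total length at most $P+3\delta/\epsilon\le(1+\epsilon)P$. Using Lemma 1(a) and summing over blocks,
$$\sum_{j,e}\beta_{j,e}\le\frac{(1+2\epsilon)(1+\epsilon)}{1-\epsilon}\,\Pi\le(1+5\epsilon)\,\Pi.\tag{7}$$

Fix a chunk $c$. List the amounts assigned to it in time order as $a_1,\dots,a_t$. Let $\beta_1,\dots,\beta_t$ be the corresponding bids, and let $\pi^1,\dots,\pi^t$ be the prices of $c$ in the corresponding snapshots. Prices only fall, so with $\pi^0\equiv1$ we have $\pi^0\ge\pi^1\ge\dots\ge\pi^t\ge\pi_c^*$.

Put $S_i=a_1+\dots+a_i$. By Lemma 1(b), $S_i\le h_c$ in the snapshot corresponding to $a_i$. Bids are nondecreasing in the duration, so Lemma 4 gives
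$$H(\pi^i,S_i)\le H(\pi^i,S_{i-1})+\beta_i\le H(\pi^{i-1},S_{i-1})+\beta_i.$$
Hence $\int_0^{L_c}(\pi_c^*)^2\le H(\pi^t,S_t)\le\sum_i\beta_i$. Summing over chunks and applying (7) proves the lemma. ∎

*Proof of Theorem 4.* Let $V$ be the expected amount of data for which requests are made. In terms of the final pointers,
$$V=\sum_c\frac1N\sum_is_{c,i}=\sum_c\int_0^\Lambda\frac{\ell_c^*(p)}N\,dp.$$
Applying Lemma 1(c), then Lemma 5, and then (6) and (3), we obtain
$$\begin{aligned}
(1-\epsilon)\mathrm{OPT}\le\sum_cL_c&\le\sum_c\int_0^{L_c}(\pi_c^*)^2+\sum_c\int_0^\Lambda\big(1-(\pi_c^*)^2\big)\\
&\le(1+5\epsilon)\Big(\Pi+\sum_c\int_0^\Lambda\big(1-(\pi_c^*)^2\big)\Big)\\
&\le\frac{(1+5\epsilon)(1+2\epsilon)}{\gamma}\,V.
\end{aligned}$$

It remains to check the hypotheses of Lemma 2 in each block.

* The list of chunk $c$ depends only on the input and on $i(c)$, so the lists are independent.
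* Within one block, a pointer moves by the full duration unless it reaches $h_c$, and then it does not move again. So a chunk makes at most $\lceil\Lambda/\tau\rceil$ requests of duration $\tau$.
* A round advances at most one pointer at each vertex, and that pointer makes a request with probability $1/N$. So the expected number of requests of duration $\tau$ at a vertex is at most $m_\tau$.
* A round increases $\sum_\tau m_\tau(\tau+\delta)$ by at most $4\delta\le\epsilon P$, so this sum never exceeds $P$.

The requests concern disjoint portions of data that have already arrived. By Lemma 2 and linearity of expectation, the algorithm sends at least $(1-3\epsilon)V\ge(1-11\epsilon)\gamma\,\mathrm{OPT}$ in expectation. Rescaling $\epsilon$ completes the proof. ∎

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.

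[2] S. Bojja Venkatakrishnan, M. Alizadeh and P. Viswanath. Costly circuits, submodular schedules and approximate Carathéodory theorems. *Queueing Systems* 88, 2018.

[3] N. Buchbinder, K. Jain and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.

[4] N. Devanur, Z. Huang, N. Korula, V. Mirrokni and Q. Yan. Whole-page optimization and submodular welfare maximization with online bidders. *ACM Transactions on Economics and Computation* 4, 2016.

[5] S. Even, A. Itai and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing* 5, 1976.

[6] M. Fahrbach, Z. Huang, R. Tao and M. Zadimoghaddam. Edge-weighted online bipartite matching. *FOCS*, 2020.

[7] Z. Huang, Q. Zhang and Y. Zhang. AdWords in a panorama. *FOCS*, 2020.

[8] B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online $b$-matching. *Theoretical Computer Science* 233, 2000.

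[9] A. Mehta, A. Saberi, U. Vazirani and V. Vazirani. AdWords and generalized online matching. *Journal of the ACM* 54, 2007.

[10] D. Panigrahi and I. Zhang. The competitive ratio of online budgeted allocation is strictly smaller than $1-1/e$. arXiv:2610.41136, 2026.

[11] P. Raghavan and C. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 1987.

[12] R. Schwartz, M. Singh and S. Yazdanbod. Online and offline greedy algorithms for routing with switching costs. arXiv:1905.02800, 2019. Conference version in *FSTTCS*, 2019.

[13] A. Srinivasan. New approaches to covering and packing problems. *SODA*, 2001.

[14] B. Towles and W. Dally. Guaranteed scheduling for switches with configuration overhead. *IEEE/ACM Transactions on Networking* 11, 2003.

[15] V. Valls, G. Iosifidis and L. Tassiulas. Birkhoff's decomposition revisited: sparse scheduling for high-speed circuit switches. arXiv:2011.02752, 2020.

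## A Missing Proofs

### Proof of Corollary 2

For part 1, apply Theorem 1 with window $W+C\delta/\epsilon^6$, where $C$ is a large enough constant.

For part 2, let $K=36\cdot20^6$. If $W\ge K\delta$, the proof of Theorem 1 gives ratio at least $0.7$. Otherwise the optimum has $k\le K$ configurations. We then use the enumeration and rounding method of [12], keeping track of its dependence on $k$.

Fix a constant $\eta>0$. Enumerate $k$, together with durations $\alpha_1,\dots,\alpha_k$ that are multiples of $\eta(W-k\delta)/k$ and have sum at most $W-k\delta$. There is a constant number of choices. One of them is obtained by scaling the optimal durations by $1-\eta$ and rounding up.

For $D_e>0$, let $w_{e,i}=\min(1,\alpha_i/D_e)$. Maximize $\sum_eD_e\mu_e$ over fractional matchings $x_1,\dots,x_k$ and numbers $0\le\mu_e\le\min(1,\sum_iw_{e,i}x_{i,e})$. For the choice of durations above, the value is at least $(1-\eta)\mathrm{OPT}$.

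Sample independent matchings $M_i$ with marginals $x_i$. The fraction of $D_e$ that is sent is at least $1-\prod_i(1-w_{e,i}\mathbf 1[e\in M_i])$. By the AM–GM inequality and concavity, its expectation is at least
$$1-(1-\mu_e/k)^k\ge\big(1-(1-1/k)^k\big)\mu_e\ge\big(1-(1-1/K)^K\big)\mu_e.$$
Since $(1-1/K)^K<1/e$, a small enough constant $\eta$ proves the claim. ∎

### Proof of Theorem 3

We reduce from Max-Cut in graphs of maximum degree three, which is APX-hard [1].

**The construction.** Let $G$ be such a graph, with $m$ edges and no isolated vertices. Replace each edge by a path of length three. Properly color the edges with $\mathbb Z_3$, first at the original vertices and then in the middle of each path. At each vertex of degree two, attach a pendant edge of the missing color. Call the resulting graph $Q$ and its edge coloring $\chi$. All degrees in $Q$ are one or three.

A cut of $G$ extends to a cut of $Q$ with the same number of uncut edges. A cut of $Q$ restricts to a cut of $G$ with no more uncut edges. Let $t^*$ be the common minimum number of uncut edges.

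Set $\delta=7$ and $W=28$. Call a schedule *standard* if it has three configurations, with durations $1$, $2$ and $4$. Identify these durations with the three colors in any fixed way.

For each edge $xy$ of $Q$, create a vertex $w$ and two *arms* $xw$ and $yw$, each of demand $1$. Attach to $w$ a *blocker* on new vertices, according to the duration that corresponds to $\chi(xy)$:

* for duration $4$, one edge of demand $4$;
* for duration $2$, a path starting at $w$ with demands $2,4$;
* for duration $1$, a path starting at $w$ with demands $1,6$.

A standard schedule that fully serves the blocker must use color $\chi(xy)$ on the blocker's edge at $w$. It can serve the blocker without using any other color at $w$.

The arms and blockers form a bipartite graph, the *core*, whose total demand is $Z=O(m)$. Add $Z$ disjoint stars, each with three edges of demands $1$, $2$ and $4$. All other demands are zero.

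**Standard schedules suffice.** A standard schedule can serve all the stars, which has value $7Z$. Consider any feasible schedule of larger value. It has at most three configurations. With at most two, each star would yield at most $6$, and the total would be at most $7Z$. So it has three, with durations $\alpha_1\le\alpha_2\le\alpha_4$ of sum at most $7$. Put
$$\eta=\sum_{d\in\{1,2,4\}}(d-\alpha_d)^+\ge\sum_{d\in\{1,2,4\}}(\alpha_d-d)^+.$$

If all three edges of a star receive service, each lies in exactly one configuration. The sorted assignment is then the best one, and it yields $7-\eta$. So each star yields at most $\max(6,7-\eta)$, and the assumption on the value forces $\eta<1$.

Change the durations to $1,2,4$ and serve all stars fully. This gains at least $\eta Z$ on the stars. It loses at most $\eta$ on each core edge, and there are at most $Z$ core edges. Thus any schedule can be converted, without loss, to a standard one that serves all stars.

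**From cuts to schedules.** Let $\sigma:V(Q)\to\{\pm1\}$ leave $t$ edges uncut. Serve all stars and blockers. For each edge $xy$, give the arm at $x$ color $\chi(xy)+\sigma(x)$ and the arm at $y$ color $\chi(xy)+\sigma(y)$. The only conflicts are between the two arms of an uncut edge, and we drop one of them. The value is $8Z-t$.

**From schedules to cuts.** Take a standard schedule of value $8Z-t$ that serves all stars. By integrality, at most $t$ core edges are not fully served. If a blocker is not fully served, serve it using only its own color at $w$, and remove that color from the at most one arm at $w$ that has it. This does not increase the number of edges that are not fully served. We may therefore assume that all blockers are fully served and at most $t$ arms are unserved.

Call a vertex $x$ of $Q$ *good* if all its arms are served. For such a vertex, choose one color used on each arm. The chosen colors are distinct, and the arm for $xy$ avoids $\chi(xy)$. The only permutations of $\mathbb Z_3$ without fixed points are the two shifts. Hence there is $\sigma(x)\in\{\pm1\}$ such that the arm for $xy$ has color $\chi(xy)+\sigma(x)$, for every edge $xy$ at $x$. This also holds when $x$ has degree one.

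If $x$ and $y$ are adjacent and both good, their arms meet, so $\sigma(x)\ne\sigma(y)$. At most $t$ vertices are not good. Place them one at a time, each on the side that leaves at most one uncut edge to the vertices already placed. The resulting cut has at most $t$ uncut edges.

**Conclusion.** The optimum is $8Z-t^*$. A $(1-\epsilon)$-approximate schedule yields, in polynomial time, a cut of $G$ with at most $t^*+8\epsilon Z$ uncut edges. The maximum cut has at least $m/2$ edges and $Z=O(m)$, so this cut is a $(1-O(\epsilon))$-approximation. ∎

## B Upper Bound for the Online Variant

Consider any randomized online algorithm whose extra time $S$ does not depend on $W$. Let $W=2h$. At step $1$, a sender $a$ receives $h$ units for each of two receivers $b_1$ and $b_2$. At step $h+1$, a second sender receives $h$ units for $b_j$, where $j\in\{1,2\}$ is uniformly random.

The optimum serves $ab_j$ in the first half of the window and the other two edges in the second half. It sends at least $3(h-\delta)$.

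Let $x_i$ be the amount that the algorithm sends to $b_i$ in the first $h$ steps. These amounts are independent of $j$ and satisfy $x_1+x_2\le h$, so $\mathbb E[x_j]\le h/2$. In total, $b_j$ receives at most $x_j+h+S$ and the other receiver at most $h$. For one of the two values of $j$, the algorithm therefore sends at most $5h/2+S$ in expectation. Letting $h\to\infty$ shows that its competitive ratio is at most $5/6$.
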